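# Strategic Simplicity with Independent Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgers and Li show that, on rich domains, a mechanism in which first-order beliefs suffice for optimal play must be a local dictatorship. Their agents may hold correlated beliefs. We determine how much of this theorem survives when agents regard different opponents' utilities and strategies as independent. We study finite deterministic voting mechanisms with unrestricted strict preferences, no redundant strategies, and at least three outcomes. Besides local dictatorships, exactly one family appears: one chamber elects one of two strategy-proof rules, and a disjoint chamber plays it. With three or four alternatives, such mechanisms can select the Condorcet winner with probability tending to one in large i.i.d. electorates with correct beliefs and no pairwise ties. Local dictatorships cannot. With five or more alternatives, neither family can guarantee a majority's favorite a better chance than a dictatorship does.

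## 1. Introduction

A designer who wants participants to find their best strategies easily can insist on dominant strategies. In voting, this leaves only dictatorships and mechanisms with two outcomes [5, 17]. Börgers and Li [3] propose a weaker requirement. They call a mechanism "strategically simple" if each agent can find an optimal strategy from her belief about the others' utilities, together with certainty that the others are rational. On rich domains, they prove that this property is equivalent to "local dictatorship": once ordinal preferences are fixed, at most one agent's choice among her undominated strategies affects the outcome.

Their proof lets an agent believe in two kinds of correlation. Her opponents' utilities may be correlated, and their strategies may be correlated beyond what their utilities explain. Börgers and Li point out both assumptions and leave open what happens without them (see their Remark 2 and the discussion of their Theorem 1). Yet the standard model of independent private values has neither kind of correlation. We ask how far their theorem extends to that model.

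An example shows that it does not extend unchanged. A committee decides by majority whether to keep the status quo or to hold a referendum between two reforms. Committee members do not vote in the referendum. A member's vote matters only if she is pivotal, and the probability of this event depends on what her colleagues believe. Under independence, however, being pivotal tells her nothing about the referendum. She only needs to compare the status quo with her own forecast of the referendum. Thus many agents make consequential, belief-dependent choices at once, and none needs higher-order beliefs.

More generally, one chamber may choose between any two strategy-proof rules for another chamber. Our main result says that this is the only way around local dictatorship. It applies to finite deterministic mechanisms with at least three outcomes and no redundant strategies, when all strict preferences and all independent beliefs are possible. In particular, there can be no third rule, no second level of committees, and no agent with a say in both chambers.

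The characterization tells us what independence is worth. Consider a large electorate whose utilities are drawn independently from a distribution that the voters know and the designer does not. Suppose the distribution has a Condorcet winner and no pairwise ties. A local dictatorship can select that winner reliably only if there are two alternatives. Independence raises this number to exactly four. With five alternatives, the best guarantee for a majority's favorite is the one that a dictatorship provides.

Section 2 sets up the model, and Section 3 constructs the new mechanisms. Section 4 states the characterization, which Section 5 applies to large electorates. Sections 6 and 7 cover earlier work and open questions. The longer proofs are in the appendices.

## 2. Definitions

The agents in $I=\{1,\dots,n\}$ choose from a finite set $A$. A mechanism is given by finite strategy sets $S_i$ and a function $g:\prod_i S_i\to A$. The set $\mathcal U$ of possible utility functions consists of all injective $u:A\to\mathbb R$. We write $\mathcal R$ for the set of strict rankings of $A$, and $\mathcal U(R_i)$ for the utility functions that induce the ranking $R_i$.

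A "strategic belief" of agent $i$ is a list $p=(p_j)_{j\ne i}$ with $p_j\in\Delta(S_j)$, interpreted as a product measure. A strategy is "rational" for $u\in\mathcal U$ if it is the unique best response to some strategic belief. We denote the set of these strategies by $B_i(u)$. For a ranking $R_i$ and a set $C$ of agents we put
$$B_i(R_i)=\bigcup_{u\in\mathcal U(R_i)}B_i(u),\qquad B_C(R)=\prod_{j\in C}B_j(R_j).$$

Throughout, mechanisms have **no redundant strategies**. This means that no two strategies of an agent are duplicates, and that each strategy is rational for some utility function. It is the counterpart, for independent beliefs, of the standing assumption in [3].

For $u\in\mathcal U$, distinct strategies have distinct expected utilities as polynomials in $p$. Beliefs with a unique best response are therefore dense. Taking limits gives:
$$\text{for every }u\in\mathcal U\text{ and every }p,\text{ some best response lies in }B_i(u).\tag{1}$$

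A "utility belief" of agent $i$ is a list $\mu=(\mu_j)_{j\neq i}$ of Borel probability measures on $\mathcal U$.

**Definition 1.** A strategic belief $p$ is "compatible" with $\mu$ if, for each $j\ne i$, some probability measure on $\{(s_j,u_j):s_j\in B_j(u_j)\}$ has marginals $p_j$ and $\mu_j$.

**Definition 2.** A strategy is "robust" for $(u,\mu)$ if it is a best response for $u$ to every $p$ compatible with $\mu$. A mechanism is "simple under independence" if every agent has a robust strategy for every $(u,\mu)$.

In words, an agent need not work out which rational strategy each type of an opponent will use. She does assume that different opponents are independent.

*Remark 1.* Rational strategies are not weakly dominated. Hence strategic simplicity on the unrestricted domain, as defined in [3], implies Definition 2. So does the variant of Definition 2 in which opponents may use all undominated strategies. Our necessary conditions therefore cover that variant, and our construction satisfies it.

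*Remark 2.* If a robust strategy exists, so does a rational one. The compatible beliefs form a product of convex sets. Take a rational best response to a belief in the relative interior of this product. Its payoff shortfall relative to the robust strategy is nonnegative, affine in each $p_j$, and zero at that belief. It is therefore zero on the whole product.

*Remark 3.* Deleting strategies that are never rational, and merging the resulting duplicates, preserves simplicity. Indeed, by (1) the sets $B_i(u)$ can only shrink, and by Remark 2 a robust strategy survives. Repeating this step removes all redundant strategies.

**Definition 3.** A mechanism is "locally dictatorial" if, for every $R\in\mathcal R^n$, the restriction of $g$ to $B_I(R)$ depends on at most one agent's strategy.

This is the condition in Theorem 1 of [3], with rational strategies in place of undominated ones.

A "rule" for a set $J$ of agents is a function $\varphi:\mathcal R^J\to A$. It is "strategy-proof" if truthful reporting is dominant. We use the Gibbard–Satterthwaite theorem [5, 17] in the following form: a strategy-proof rule whose range has at least three elements always selects one fixed agent's favorite element of that range.

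## 3. An Example

Three agents choose from $\{a,b,c\}$. Agent 3 names $b$ or $c$. Her choice is adopted if agents 1 and 2 both vote yes. Otherwise the outcome is $a$.

| | 2 votes yes | 2 votes no |
|---|---|---|
| **1 votes yes** | agent 3's choice | $a$ |
| **1 votes no** | $a$ | $a$ |

Agent 3 has a dominant strategy. If agent 1 believes that agent 3 prefers $b$ to $c$ with probability $\pi$, her gain from voting yes is
$$p_2(\text{yes})\,\big[\pi u(b)+(1-\pi)u(c)-u(a)\big].$$
Her utility belief need not determine the first factor. It does determine the second, and that is enough. The same applies to agent 2. If both agents rank $b$ above $a$ above $c$, then both votes are rational for each of them, and there is no local dictator.

Either kind of correlation would destroy simplicity here. Agent 1 could then believe that agent 2 votes yes exactly when agent 3 names $b$, or exactly when she names $c$. These beliefs call for opposite votes. They can arise from correlated strategies. They can also arise from correlated utilities, if agent 2 has two possible utility functions that track agent 3's preference.

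**Definition 4.** A "two-chamber mechanism" consists of a partition of $I$ into sets $E$ and $J$, two strategy-proof rules $\varphi$ and $\psi$ for $J$, and a nondecreasing function $h:\{0,1\}^E\to\{0,1\}$. Simultaneously, the "electors" in $E$ cast votes $v\in\{0,1\}^E$ and the agents in $J$ report rankings $R$. The outcome is $\varphi(R)$ if $h(v)=1$, and $\psi(R)$ otherwise. Duplicate strategies are merged.

**Theorem 1.** *Every two-chamber mechanism is simple under independence, even if opponents may use all undominated strategies. If $n\ge3$ and $|A|\ge3$, some two-chamber mechanism is onto $A$ and not locally dictatorial.*

*Proof.* For an agent in $J$, truthful reporting is dominant, and after duplicates are merged it is her only undominated strategy. By independence, an elector's gain from voting 1 instead of 0 is
$$\Pr(\text{she is pivotal})\cdot\mathbb E\big[u(\varphi(R))-u(\psi(R))\big].\tag{2}$$
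The first factor is nonnegative, and the second depends only on $(u,\mu)$. Voting according to the sign of the second factor is robust. For the last assertion, use the example above. Let agent 3 choose from $A\setminus\{a\}$, and give any further agents no influence. ∎

## 4. Characterization

**Theorem 2.** *Consider a mechanism without redundant strategies that is onto $A$, where $|A|\ge3$. It is simple under independence if and only if it is locally dictatorial or, up to the names of strategies, a two-chamber mechanism.*

In words, suppose that two agents' belief-dependent choices matter at even one preference profile. Then the whole mechanism is a single election between two fixed rules. The electors do nothing except vote in that election, and everyone else has a dominant strategy.

The proof studies the boundaries at which an agent's best response changes. The payoff difference across such a boundary is a multilinear polynomial in her utility and her beliefs. We call its irreducible factor involving utility the "question" that she faces. In the example, this is the expression in square brackets. Unique factorization shows that agents whose belief-dependent choices interact face the same question. We then show that this question compares two strategy-proof rules, and that nothing else can affect the outcome.

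*Remark 4.* The theorem fails with two outcomes. Let agent 1 choose a proxy from $\{3,4\}$, and agent 2 a proxy from $\{5,6\}$. Agents 3 to 6 vote for $a$ or $b$, and $a$ wins if both proxies vote for it. It is robust to choose the proxy more likely to share one's preference. There is no local dictator when both pairs disagree. Nor is this a two-chamber mechanism. Agents 1 and 2 would have to be electors, so that voting 1 would favor the same outcome for both whenever both are pivotal. No labeling of their strategies has this property.

## 5. Large Electorates

Let utilities be drawn independently from a distribution $F$ on $\mathcal U$. Every agent has the correct utility belief and chooses a rational robust strategy as a measurable function of her utility. We call this "robust play." The mechanism does not depend on $F$.

We call $F$ "regular" if $F(u(x)>u(y))\ne\frac12$ for all $x\neq y$, and some alternative $x$, the Condorcet winner, satisfies $F(u(x)>u(y))>\frac12$ for all $y\ne x$.

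Fix $q\in(\frac12,1)$ and $\varepsilon\in(0,1)$. For each $x\in A$, let $F_x$ be a distribution on two utility functions. With probability $q$, alternative $x$ is ranked first. With probability $1-q$, we have $u(x)=0$ and all other utilities lie in $[1-\varepsilon,1]$. Then $F_x$ is regular, with Condorcet winner $x$.

**Theorem 3.**

1. *Let $|A|\in\{3,4\}$. There is a sequence of two-chamber mechanisms such that, for every regular $F$ and all robust play, the Condorcet winner is selected with probability tending to one as $n\to\infty$.*
2. *Consider a mechanism, with any number of agents and no redundant strategies, that is simple under independence. Suppose that $|A|\ge5$, or that $|A|\ge3$ and the mechanism is locally dictatorial. Then there is an $x\in A$ that is selected with probability at most $q+\varepsilon$ under $F_x$ and any robust play.*

For part 1, divide the alternatives into two groups of at most two, and divide the agents into two halves. One half selects a group by majority. The other half selects within each group by majority.

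In part 2 there are only finitely many distributions $F_x$, so along any sequence of mechanisms the bound holds infinitely often for one of them. The bound is tight as $\varepsilon\to0$, because a dictatorship selects $x$ with probability $q$.

## 6. Related Literature

The closest work is Börgers and Li [3], which Li [12] surveys along with other notions of simplicity. We borrow their technique of following best responses along paths of beliefs, their comparison of menus, and their proof that local dictatorship is sufficient. With correlated beliefs, the payoff difference between two robust strategies must be the same for all of the opponents' undominated choices. Under independence it can be multiplied by a varying nonnegative factor, which is why our argument uses factorization. That independence can separate best responses from undominated strategies is familiar from Pearce [16]. Our use of mixed differences, especially in Step 4 of Claim B.2, adapts ideas from Gibbard's work on randomized mechanisms [6, 7].

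With complete information, sophisticated voting on a binary agenda selects the Condorcet winner (Farquharson [4], McKelvey and Niemi [13]). The mechanism in Theorem 3 is such an agenda, with a separate electorate for each stage. The separation removes the inference from being pivotal that Austen-Smith and Banks [1] emphasize. Ordeshook and Palfrey [15] show that agendas can miss the Condorcet winner under incomplete information. Kleiner and Moldovanu [10] recover it for single-peaked preferences, a restriction that we do not impose.

McLennan [14] and Leung, Lui, and Pass [11] prove impossibility theorems for i.i.d. beliefs. They require sincere reporting, whereas we let strategies depend on first-order beliefs. Ianovski and Wilson [9] use majority votes on two pairs to elect two of four candidates without manipulation. In their problem no choice between the two winners is needed.

## 7. Discussion

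Theorem 2 shows that escaping local dictatorship requires giving agents different roles. Drawing the chambers by lot would restore equality ex ante. We have not characterized mechanisms that randomize.

We also leave open the case of two outcomes, and restricted preference domains. Two-chamber mechanisms are available on every domain. For instance, the co-owners of a good could vote on which of two prices to post. Our proof of necessity, however, moves alternatives freely within rankings, and smaller domains may admit further mechanisms.

## Appendix A. Properties of Simple Mechanisms

In this appendix the mechanism is simple under independence. Let $\delta_x\in\mathbb R^A$ be the unit vector of $x$. Put $G(s)=\delta_{g(s)}$, and extend $G$ multilinearly. The expected utility of $s_i$ is then $u\cdot G(s_i,p)$.

For a pair $e=(s,s')$ of strategies of one agent, and a function $H$ of strategies, write $\Delta_eH=H(s,\cdot)-H(s',\cdot)$. These operators commute for different agents.

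We use two standard facts (for the second, see [2, 8]).

- If a nonzero form is linear in each of several groups of variables, its irreducible factors are multilinear forms in disjoint collections of these groups.
- The common real zeros of polynomials without a common factor form a set of codimension at least two. A finite union of such sets is nowhere dense in any smooth hypersurface. Removing it from a connected open set leaves that set connected.

Let $\Omega_i=\mathbb R^A\times\prod_{j\ne i}(0,\infty)^{S_j}$. We do not normalize the $p_j$, since their scale does not affect best responses. Let $\mathcal P_i$ consist, up to scalar multiples, of the forms $u(x)-u(y)$ for $x\neq y$ and the irreducible factors of all payoff differences between two strategies of $i$.

A point of $\Omega_i$ is "generic" if no member of $\mathcal P_i$ vanishes there. At a generic point, $u\in\mathcal U$ and the best response is unique. A "wall point" is a point at which exactly one $P\in\mathcal P_i$ vanishes, with nonzero gradient. The remaining points form a closed set of codimension at least two.

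Near a wall point, the best response is some $s$ where $P>0$ and some $s'$ where $P<0$. If $s\ne s'$, we call $e=(s,s')$ an "edge" with "wall" $P$. The form $u\cdot\Delta_eG$ vanishes at the wall point, so $P$ divides it. We may reverse an edge and replace $P$ by $-P$. The edge is "ordinal" if its wall is some $u(x)-u(y)$, and "strategic" otherwise.

**Claim A.1.** *If $O\subseteq\Omega_i$ is open and connected, the best responses at any two generic points of $O$ are joined by a chain of edges with wall points in $O$. In particular, edges connect $S_i$.*

*Proof.* The generic points and wall points of $O$ form a connected set. On this set, the chain-equivalence class of the best responses at nearby generic points is locally constant, hence constant. Finally, every strategy is the unique best response on a nonempty open set, and so at a generic point. ∎

Call two strategies of $j$ "linked" if they lie in a common set $B_j(u)$. The classes of the equivalence relation generated by links are "blocks."

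**Claim A.2.** *The endpoints of a strategic edge are linked. Each $B_i(R_i)$ is connected by strategic edges with endpoints in $B_i(R_i)$, and so lies in one block.*

*Proof.* At the wall point $(u,p)$ of a strategic edge, $u$ is injective. As there are no duplicates, $P(u,\cdot)$ is not the zero polynomial. It is multilinear, hence harmonic, so it takes both signs arbitrarily near its zero $p$. Thus both endpoints lie in $B_i(u)$. Now apply Claim A.1 to the set on which $u\in\mathcal U(R_i)$. ∎

**Claim A.3.**

(a) *The value of a wall at a pure profile depends on each opponent's strategy only through its block.*

(b) *Given $R_i$ and one block for each opponent, some strategy in $B_i(R_i)$ is a best response to every profile from these blocks.*

*Proof.* Let $s$ be the unique best response for $u\in\mathcal U$ to a full-support belief $p$. We first show that $s$ remains the unique best response to every full-support belief with the same block probabilities.

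Let $t,t'\in B_j(u_j)$. Assign to each strategy of each opponent a utility function for which it is rational, assigning $u_j$ to $t$. Let $\mu$ be the image of $p$ under this assignment. Then $p$ is compatible with $\mu$, and so is the belief $p'$ that moves all the mass of $t$ to $t'$. The robust strategy must be $s$. So $s$ is a best response to $p'$, and the unique one strictly between $p$ and $p'$.

Such partial moves are reversible, and their directions span all changes that preserve block probabilities. Reachability by partial moves therefore has open equivalence classes in the convex set of full-support beliefs with given block probabilities. Hence there is only one class.

(a) Let $P$ be a wall involving $p_j$, and let $P'$ be its derivative in the direction that moves mass between two linked strategies of $j$. Near the wall point, $P'$ vanishes wherever $P$ does. Otherwise a small move in that direction would change the unique best response. So $P$ and $P'$ have a common factor. Since $P$ is irreducible and $P'$ has lower degree, $P'=0$.

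(b) Fix $u\in\mathcal U(R_i)$. Take full-support beliefs with unique best responses, under which the probabilities of the given blocks tend to one. Along a subsequence the best response is a fixed $s\in B_i(u)$. Without changing block probabilities, we can alter these beliefs so that they converge to any given pure profile from the blocks. So $s$ is a best response to that profile. ∎

For an edge $e$ of agent $i$, let $u\cdot L(p_J)$ be the irreducible factor of $u\cdot\Delta_eG$ that involves $u$. Here $J$ is the set of opponents whose variables occur in this factor. With $K=I\setminus(J\cup\{i\})$,
$$\Delta_eG=L(s_J)\,Q(s_K).$$
Scale the factors so that $|Q|=1$ at some pure profile. On pure profiles, each nonzero value of $L$ then has the form $\delta_x-\delta_y$, and $Q$ takes values in $\{-1,0,1\}$.

We call $L$, which is determined up to sign, the "question" of $e$. It is "binary" if $J=\emptyset$, in which case it is a constant $\delta_x-\delta_y$. Otherwise it is "compound." Ordinal edges have binary questions.

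By irreducibility, a compound question has coordinates without a common factor, and it depends on the strategy of every agent in $J$. Its values are not all proportional, so at least three of its coordinates are not identically zero.

**Claim A.4.** *An edge with a compound question $L$ has wall $u\cdot L$, up to a scalar. Consequently it is strategic, and $L$ depends only on blocks.*

*Proof.* Suppose the wall $P$ does not involve $u$. It vanishes at a positive point, so it is not constant on pure profiles. By Claim A.1 it changes along some edge $f$ of some opponent. By Claims A.2 and A.3(a), $f$ is ordinal, say for $x$ and $y$. Then all values of $\Delta_e\Delta_fG$ are multiples of $\delta_x-\delta_y$. But $P$ divides $Q$, so $\Delta_f\Delta_eG=L\,\Delta_fQ$ with $\Delta_fQ\ne0$. Hence all values of $L$ are proportional, a contradiction. The last assertion follows from Claim A.3(a). ∎

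Edges $e$ and $f$ of different agents "interact" if $\Delta_e\Delta_fG$ is not identically zero.

**Claim A.5.** *Let a strategic edge $e$ of agent $i$, with question $L(s_J)$, interact with an edge $f$ of agent $k$. Then the wall of $f$ does not involve $p_i$. If $k\notin J$, the two edges have the same question. If $f$ is strategic, then $k\notin J$.*

*Proof.* The wall and the question of $f$ depend only on blocks, and the endpoints of $e$ share a block. If the wall or the question involved $p_i$, we would have $\Delta_e\Delta_fG=0$. This proves the first assertion and, with roles exchanged, the third. If $k\notin J$, then $L\,\Delta_fQ_e=L_f\,\Delta_eQ_f\ne0$, where subscripts indicate the edge. Unique factorization gives $L_f=\pm L$. ∎

**Claim A.6.** *The mechanism is locally dictatorial if and only if no two strategic edges interact.*

*Proof.* Two strategic edges, together with any strategies of the remaining agents, lie in some $B_I(R)$. Local dictatorship therefore makes their mixed difference zero.

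Conversely, suppose no strategic edges interact. By Claim A.2, on $B_I(R)$ the function $G$ is a sum of functions of single strategies. If two summands were nonconstant, varying those two strategies would give $\delta_a+\delta_d=\delta_b+\delta_c$ with $b\ne a$ and $c\ne a$. This is impossible. ∎

## Appendix B. Proof of Theorem 2

Two-chamber mechanisms are simple by Theorem 1. In a local dictatorship, the payoff difference between two strategies in $B_i(R_i)$ is constant on each $B_{I\setminus\{i\}}(R)$. Its expectation is therefore the same for all beliefs compatible with a given $\mu$. By (1), a rational best response to one such belief is robust.

For necessity, let the mechanism be simple under independence and onto $A$, with $|A|\ge3$. We shall often use the following "replacement argument." Suppose that $g(s)\in Y$, and that some agents' rankings $R_j$ put $Y$ above its complement. By (1), we can replace their strategies one at a time by best responses in $B_j(R_j)$, and the outcome stays in $Y$.

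**Claim B.1.** *Let $e$ be a strategic edge with binary question $\delta_x-\delta_y$. Then $e$ interacts with no strategic edge, and its endpoints yield only the outcomes $x$ and $y$.*

*Proof.* Starting from $e_1=e$, add strategic edges of new agents for as long as
$$T=\Delta_{e_1}\cdots\Delta_{e_r}G$$
can be kept nonzero. Number these agents $1,\dots,r$, and call the others "outsiders." Then $T$ is unchanged along outsiders' strategic edges. By Claim A.5, every $e_l$ has question $\delta_x-\delta_y$.

Fix $z\notin\{x,y\}$. A profile $(t_1,\dots,t_r)$ "allows $z$" if it yields $z$ against some profile of the outsiders. It is a "corner" if each $t_l$ is an endpoint of $e_l$.

*Step 1: no corner allows $z$.* By Claim A.5, $T$ changes only along outsiders' edges with wall $u(x)-u(y)$. By Claim A.1, its value at strategies from the sets $B_j(R_j)$ therefore depends only on how each $R_j$ orders $x$ and $y$. So we can choose outsiders' rankings with $z$ first such that $T\neq0$ at all the corresponding rational profiles.

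If a corner allowed $z$, the replacement argument would give $z$ at one of these profiles. The edges $e_l$ only exchange $x$ and $y$, so every corner would give $z$ there. Then $T=0$ there, a contradiction.

*Step 2: $r=1$.* Suppose $r\ge2$. As $g$ is onto, some $(t_1,\dots,t_r)$ allows $z$. We shall change the edges, without changing $T$, until a corner allows $z$.

Put $H=\Delta_{e_2}\cdots\Delta_{e_r}G$. An edge of agent 1 along which $H$ changes interacts with each of $e_2,\dots,e_r$. By Claim A.5, it has question $\delta_x-\delta_y$, and its wall is either $u(x)-u(y)$ or a form in the outsiders' variables $p_{\rm out}$ alone. The wall $P$ of $e_1$ is of the second kind.

Let $(u^0,p^0)$ be a wall point of $e_1$. Choose a neighborhood $N$ of $p^0_{\rm out}$ that $P$ cuts into two connected sides, and on which no other wall of the second kind vanishes. Consider the points of $\Omega_1$ at which $p_{\rm out}\in N$ and $u$ orders $x,y$ as $u^0$ does. The beliefs $p_2,\dots,p_r$ are unrestricted. By Claim A.1, all generic best responses $t$ on one side of $P$ in this region give the same function $H(t,\cdot)$. Hence every wall point of $P$ in the region defines a strategic edge $e_1'$ with $\Delta_{e_1'}H=T$.

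Such wall points accumulate at the point where $u=\delta_z$, the beliefs $p_2,\dots,p_r$ are concentrated on $t_2,\dots,t_r$, and $p_{\rm out}=p^0_{\rm out}$. For a sufficiently close wall point, an endpoint $t_1'$ of $e_1'$ is a best response at this limit. It thus maximizes the probability of $z$. Since $p^0_{\rm out}$ has full support, $(t_1',t_2,\dots,t_r)$ allows $z$.

Replace $e_1$ by $e_1'$ and $t_1$ by $t_1'$, and repeat for agents $2,\dots,r$. The resulting edges have the same question and the same $T$, so Step 1 applies to them. But they have a corner that allows $z$, a contradiction.

Thus $r=1$, and Step 1 gives the second assertion. ∎

We turn to compound questions. Write $L(R)$ for the value of $L$ on $B_J(R)$. An agent's "menu" is the set of outcomes she can obtain, given what the others do. For nonempty $M_1,M_0\subseteq A$, consider the function
$$R_j\longmapsto\delta_{\max_{R_j}M_1}-\delta_{\max_{R_j}M_0}.\tag{3}$$
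*Unless it is identically zero, this function determines both sets.* Ranking $x$ first reveals whether $x$ lies in $M_1\setminus M_0$, in $M_0\setminus M_1$, or in neither. If, say, $x\in M_1\setminus M_0$, the rankings with $x$ first also reveal all of $M_0$.

**Claim B.2.** *Let $(s,s')$ be an edge with compound question $L$, and let $Q(s_K)=1$. Let $g_1=g(s,s_K,\cdot)$ and $g_0=g(s',s_K,\cdot)$ have ranges $X_1$ and $X_0$. There are strategy-proof rules $\varphi$ and $\psi$ for $J$, with these ranges, such that*
$$L(R)=\delta_{\varphi(R)}-\delta_{\psi(R)}.$$
*If $L(\cdot,R_{-j})$ is not identically zero, then every profile in $B_{J\setminus\{j\}}(R)$ gives $j$ the same menus in $g_1$ and $g_0$ as $R_{-j}$ gives her in $\varphi$ and $\psi$.*

*Proof.* The strategies $s$ and $s'$ share a block. By Claim A.3(b), each $j\in J$ has a strategy $\sigma_j(R)\in B_j(R_j)$ that is optimal in both $g_1$ and $g_0$ against all of $B_{J\setminus\{j\}}(R)$. Put $\varphi(R)=g_1(\sigma(R))$ and $\psi(R)=g_0(\sigma(R))$. The displayed equation follows.

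*Step 1: ranges.* Suppose that everyone in $J$ ranks $Y$ above its complement, and that $Y$ meets $X_1$. The replacement argument gives a profile in $B_J(R)$ at which $g_1$ takes a value in $Y$. Switching agents one at a time to $\sigma_j(R)$ shows that $\varphi(R)\in Y$. In particular, $\varphi$ has range $X_1$. The same holds for $\psi$ and $X_0$.

*Step 2: menus.* Let $M_1$ and $M_0$ be the menus of $j$ in $g_1$ and $g_0$ at a profile in $B_{J\setminus\{j\}}(R)$. Evaluating $L$ at $\sigma_j(R_j,R_{-j})$, for each $R_j$, shows that $L(\cdot,R_{-j})$ is the function (3).

If this function is not identically zero, the menus are the same at all such profiles. Then $\varphi(\cdot,R_{-j})$ and $\psi(\cdot,R_{-j})$ select $j$'s favorites from $M_1$ and $M_0$, and she can manipulate neither. If it is identically zero, then $\varphi(\cdot,R_{-j})=\psi(\cdot,R_{-j})$. This proves the assertion about menus. It also shows that if one rule is strategy-proof, so is the other.

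*Step 3: one range has at most two elements.* Say $X_1\subseteq\{x,y\}$. If $\varphi(R)=x$, the agents who prefer $x$ to $y$ enforce $x$ in $g_1$ by playing $\sigma_j(R)$. Otherwise the remaining agents could obtain $y$. They would still obtain it after switching to rational best responses, and then to $\sigma_j(R)$, contradicting $\varphi(R)=x$. The same holds with $x$ and $y$ exchanged. A profitable manipulation would thus give two disjoint coalitions, one enforcing $x$ and the other $y$. So $\varphi$ is strategy-proof.

*Step 4: both ranges have at least three elements.* By (3), swapping adjacent alternatives $x,y$ in one ranking changes $L$ by a multiple of $\delta_x-\delta_y$. The mixed difference for swaps by two agents is therefore zero unless they swap the same pair.

Consequently, the effect of one agent's $xy$-swap depends on the other rankings only through their orders of $x$ and $y$. Applying this to both agents, we may compute the mixed difference of two $xy$-swaps at profiles where everyone ranks $x$ and $y$ last. By Step 1, neither rule selects $x$ or $y$ there. So this mixed difference is zero too.

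Hence $L(R)$ is a sum of functions of single rankings. It depends on every agent in $J$, so $L(\cdot,R_{-j})$ is never identically zero. By Step 2, both rules are strategy-proof. ∎

**Claim B.3.** *The rules $\varphi$ and $\psi$ are determined by $L$. After possibly exchanging them and replacing $L$ by $-L$, one of the following holds:*

(i) *$|X_1|\le2$ and $|X_0|\le2$;*

(ii) *$X_1=X_0$, and the rules are dictatorships of different agents on this set;*

(iii) *$|X_1|\ge3$, the rule $\varphi$ has a dictator $d$, and there is some $z\in X_1\setminus X_0$.*

*In cases (i) and (ii), $g_1=\varphi(R)$ and $g_0=\psi(R)$ on every $B_J(R)$.*

*Proof.* Let $\varphi',\psi'$ be another strategy-proof pair with difference $L$. Suppose $\varphi(R)=x\ne y=\varphi'(R)$. Then $L(R)=0$, so $\psi(R)=x$ and $\psi'(R)=y$. By (3), $L(\cdot,R_{-j})$ is identically zero for each $j$, since otherwise $\varphi$ and $\varphi'$ would give $j$ the same menu.

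If one of the four rules had at least three outcomes, its partner would thus have the same dictator and the same range, and $L$ would be zero. So all four ranges have at most two elements. Since $L$ involves at least three outcomes, the ranges of $\varphi$ and $\psi$ are $\{x,b\}$ and $\{x,c\}$, with $x,b,c$ distinct. The ranges of $\varphi'$ and $\psi'$ have the same union, so $y\in\{b,c\}$. When everyone ranks $y$ first, both $\varphi'$ and $\psi'$ select it, but only one of $\varphi$ and $\psi$ does. This contradiction proves uniqueness.

The three cases are exhaustive by the Gibbard–Satterthwaite theorem. For the last assertion, a nonzero value of $L$ determines both outcomes. In case (i), where $L=0$ all the outcomes concerned lie in $X_1\cap X_0$, which has at most one element. In case (ii), Claim B.2 shows that the dictator of $\varphi$ has the menu $\{\psi(R)\}$ in $g_0$. This determines $g_0$, and hence $g_1$. ∎

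Now suppose that the mechanism is not locally dictatorial. By Claims A.5, A.6 and B.1, two agents $i$ and $i'$ have interacting edges with the same compound question $L$. Fix its sign as in Claim B.3.

Call an edge with this question an "$L$-edge," and orient it so that its wall is $u\cdot L$. For such an edge $f$, write $\Delta_fG=LQ_f$. The first endpoint is strictly better on the positive side of the wall, so $Q_f$ is positive somewhere. Thus its maximum over pure profiles is 1.

**Claim B.4.** *There is a nonempty product set $W=\prod_{k\notin J}W_k$ of strategies with the following properties.*

(a) *For each $w\in W$, the function $g(w,\cdot)$ is a function $g_0$ as in Claim B.2, for the question $L$.*

(b) *Let $p_J$ be a product belief with $L(p_J)\ne0$, and let $u\in\mathbb R^A$ satisfy $u\cdot L(p_J)=0$. Then the maximum of $u\cdot G(s_{-J},p_J)$ over all $s_{-J}$ is attained in $W$.*

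*Proof.* For $k\notin J$, let $\Omega_k^+$ and $\Omega_k^-$ be the parts of $\Omega_k$ where $u\cdot L$ is positive and negative. Both are connected. Indeed, the zeros of $L$ have codimension at least two, and over every other $p$ the relevant $u$ form a half-space containing $\pm L(p_J)$.

Let $S_k^\pm$ be the set of best responses at generic points of $\Omega_k^\pm$. Then $S_k=S_k^+\cup S_k^-$. By Claim A.4, no $L$-edge has a wall point in $\Omega_k^\pm$. Claims A.1 and A.5 therefore give, for every $L$-edge $f$ of an agent other than $k$:
$$Q_f(t,\cdot)\text{ is the same for all }t\in S_k^+,\text{ and the same for all }t\in S_k^-.\tag{4}$$

Let $e$ and $\tilde e$ be $L$-edges of $i$, and let $f$ be an edge of some $k\in K=I\setminus(J\cup\{i\})$. If $f$ is not an $L$-edge, then $\Delta_fQ_e=\Delta_fQ_{\tilde e}=0$. If it is, then (4) gives
$$\Delta_fQ_e=\Delta_eQ_f=\Delta_{\tilde e}Q_f=\Delta_fQ_{\tilde e}.$$
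So $Q_e-Q_{\tilde e}$ is constant. Both functions have maximum 1, so they are equal.

Choose $s_K$ at which this common function equals 1. For $k\in K$, let $W_k$ be one of $S_k^+,S_k^-$ that contains $s_k$. Let $W_i$ be the set of second endpoints of $L$-edges of $i$. Then (4) gives (a).

For (b), take any maximizer. We replace its components one at a time by best responses in $W_k$. The point describing agent $k$'s decision problem consists of $u$, $p_J$, and the other current components. Since $L(p_J)\ne0$, it is a limit of generic points of $\Omega_k^+$, and also of generic points of $\Omega_k^-$. For $k\in K$, some best response therefore lies in $W_k$.

For agent $i$, the point is a limit of wall points of $u\cdot L$. To see this, perturb the beliefs to full support, project $u$ onto the orthogonal complement of the new value of $L$, and use the density of wall points in the hypersurface. By (4) and the interaction with $i'$, the sets $S_i^+$ and $S_i^-$ are disjoint. So every such wall point defines an $L$-edge. Taking limits gives a best response in $W_i$. ∎

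Applying (b) to $u=\delta_z$ with $z\notin X_1\cup X_0$, and a full-support $p_J$, shows that such a $z$ never occurs. Therefore
$$A=X_1\cup X_0.\tag{5}$$

**Claim B.5.** *Let $Z$ be either $S_J$, or a subset of $S_J$ on which only one agent's strategy varies and the values of $L$ span at least two dimensions. Suppose that $G(w,\cdot)$ is the same function $G_0$ on $Z$ for all $w\in W$. Then for each $s_{-J}$ there is $\lambda\in\{0,1\}$ such that $G(s_{-J},\cdot)=G_0+\lambda L$ on $Z$.*

*Proof.* Put $H=G(s_{-J},\cdot)-G_0$. Let $p_J$ be supported on $Z$, with $L(p_J)\ne0$. Apply Claim B.4(b) to $u$ and $-u$, for every $u$ orthogonal to $L(p_J)$. This shows that $H(p_J)$ is a multiple of $L(p_J)$.

Thus the coordinates satisfy $H_xL_y=H_yL_x$, as polynomials in the beliefs that vary on $Z$. In both cases the polynomials $L_y$ have no common factor. Hence $H=\lambda L$ for a polynomial $\lambda$, which is constant by comparison of degrees. At a pure profile with $L=\delta_x-\delta_y$ we have $G_0=\delta_y$. Since $G_0+\lambda L$ is the unit vector of an outcome, $\lambda\in\{0,1\}$. ∎

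**Claim B.6.** *For every $w\in W$ and every $R$, we have $g(w,\cdot)=\psi(R)$ on $B_J(R)$.*

*Proof.* Only case (iii) of Claim B.3 remains. Let $M(R_{-d})$ be the menu of $d$ in $\psi$. By the Gibbard–Satterthwaite theorem, it is a singleton or all of $X_0$. Since $z\in X_1\setminus X_0$, the function $L(\cdot,R_{-d})$ is never identically zero. By Claim B.2, $M(R_{-d})$ is therefore also her menu in $g(w,\cdot)$ against every profile in $B_{J\setminus\{d\}}(R)$.

*Step 1: a strategy that is optimal against $W$.* Given $R_d$, move $z$ to the top and take a rational strategy for the new ranking. With this ranking, $\varphi$ selects $z$ and the choice of $\psi$ is unchanged. So $L\neq0$, and the strategy yields $\psi(R)$ against every $w\in W$ and every profile in $B_{J\setminus\{d\}}(R)$.

This strategy is thus optimal for $R_d$ against all of $W\times S_{J\setminus\{d\}}$. By (1), some $t(R_d)\in B_d(R_d)$ is a best response to a product belief with that support. It must also be optimal against each profile in the support. So it too yields $\psi(R)$.

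*Step 2: if the top alternative $x$ of $R_d$ lies in $X_1\cap X_0$, then $t(R_d)$ is dominant.* Fix any $s_{-J}$ and any $s_{J\setminus\{d\}}\in B_{J\setminus\{d\}}(R)$.

If $M(R_{-d})$ is a singleton, apply Claim B.5 with $d$'s strategy ranging over $S_d$. The values of $L$ span at least two dimensions because $|X_1|\ge3$. Either $d$ has no influence, or $t(R_d)$ yields $x$.

Otherwise $M(R_{-d})=X_0$ has at least two elements. Apply Claim B.5 with $d$'s strategy ranging over $\{t(R_d'):R_d'\in\mathcal R\}$. The values of $L$ include $\delta_z-\delta_y$ for every $y\in X_0$, so they span at least two dimensions. Hence $t(R_d)$ yields $\varphi(R)$ or $\psi(R)$, and both equal $x$.

*Step 3: conclusion.* For the rankings in Step 2 we have $B_d(R_d)=\{t(R_d)\}$, and the claim follows from Step 1. For any other $R_d$, by (5) the top alternative lies in exactly one of $X_1$ and $X_0$. Then either $M(R_{-d})$ is a singleton or $L(R)\ne0$. Each of these implies the claim. ∎

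**Completing the proof.** By Claims B.5 and B.6, there is a function $\lambda:S_{-J}\to\{0,1\}$ such that
$$G(s)=\delta_{\psi(R)}+\lambda(s_{-J})\big(\delta_{\varphi(R)}-\delta_{\psi(R)}\big)\qquad\text{whenever }s_J\in B_J(R).$$
For $j\in J$, every strategy in $B_j(R_j)$ acts as the report $R_j$, and these sets cover $S_j$.

Every edge of an agent $k\notin J$ now has question $L$. By Claim A.1, the sets $S_k^+$ and $S_k^-$ are therefore singletons, possibly equal. Call their elements votes 1 and 0. Vote 1 is optimal at all generic points with $u\cdot L>0$. So it gives a weakly larger expectation of $\lambda$ for a dense set of beliefs, and by continuity at every pure profile. Hence $\lambda$ is a nondecreasing function of the votes, and the mechanism is a two-chamber mechanism. ∎

## Appendix C. Proof of Theorem 3

**Part 1.** Partition $A$ into sets $X_1$ and $X_0$ of size at most two, and let $|E|=\lfloor n/2\rfloor$. Let $\varphi$ and $\psi$ be majority rule on $X_1$ and $X_0$, and let $h$ be majority rule. Break ties in a fixed way.

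For regular $F$, the law of large numbers shows that the outcomes of $\varphi$ and $\psi$ converge in probability to some $x_1\in X_1$ and $x_0\in X_0$. One of these, say $x_1$, is the Condorcet winner. For each $u$, the second factor in (2) converges to $u(x_1)-u(x_0)\ne0$.

Almost every elector type follows the sign of this factor when it is nonzero. Indeed, the vote that follows the sign is rational, because it is uniquely optimal if she is pivotal. So the assertion holds for types with only one rational vote. If the types with two rational votes have positive probability, some compatible belief makes her pivotal with positive probability. Then only the vote that follows the sign is robust.

Each elector's probability of voting 1 therefore tends, uniformly across electors, to $F(u(x_1)>u(x_0))>\frac12$. Votes are independent, so $x_1$ is selected with probability tending to one.

**Part 2.** An agent can "block" $x$ if one of her strategies never yields $x$. A mechanism "appoints a dictator" if there is a set $J$ with the following property. The strategies of the agents outside $J$ select a member of $J$, whose top alternative is chosen whenever the agents in $J$ play rationally.

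**Claim C.1.** *Under the assumptions of part 2, some agent can block some alternative, or the mechanism appoints a dictator.*

*Proof.* Suppose no agent can block any alternative. Then $g$ is onto.

If the mechanism is not locally dictatorial, then $|A|\ge5$, and it is the two-chamber mechanism found in Appendix B. Equation (5) excludes case (i) of Claim B.3. In case (iii), agent $d$ blocks $z$ by ranking it last. In case (ii), the electors appoint a dictator.

Now let the mechanism be locally dictatorial. By Claim B.1, every strategic edge has a compound question, since otherwise its endpoints would block an alternative. By Claims A.4–A.6, its factor $Q$ is unchanged along all edges, so we may take $Q\equiv1$. Claims B.2 and B.3 then apply at every $s_K$, with the same two rules. As neither endpoint blocks anything, $X_1=X_0=A$, and case (ii) holds. So each endpoint makes the outcome a nonconstant function of a single other agent's strategy, and the two endpoints select different agents.

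At most one agent has strategic edges. Suppose both $i$ and $k$ did. Then $i$ would have a strategy that selects some $d\notin\{i,k\}$, and $k$ would have one that selects an agent other than $d$. If both were played, the outcome would both depend and not depend on $d$'s strategy.

By Claim A.2 and (1), all agents except some $i$ therefore have dominant strategies. Each strategy of $i$ induces a strategy-proof rule for the others. This rule is onto $A$, because $i$ cannot block. It is thus a dictatorship, and $i$ appoints the dictator. ∎

If the mechanism appoints a dictator, her identity is independent of the utilities in $J$. Under $F_x$, alternative $x$ is then selected with probability $q$.

Otherwise some agent can block some $x$. Under $F_x$, the actual distribution of her opponents' strategies is compatible with her utility belief, so she plays a best response to it. When $u(x)=0$, blocking gives her at least $1-\varepsilon$. Her utility never exceeds 1, so $x$ then has conditional probability at most $\varepsilon$. Overall, $x$ is selected with probability at most $q+(1-q)\varepsilon\le q+\varepsilon$. ∎

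## References

[1] D. Austen-Smith and J. Banks, Information aggregation, rationality, and the Condorcet jury theorem, *American Political Science Review* 90 (1996).

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] T. Börgers and J. Li, Strategically simple mechanisms, *Econometrica* 87 (2019), 2003–2035. Numbering follows arXiv:1812.00849.

[4] R. Farquharson, *Theory of Voting*, Yale University Press, 1969.

[5] A. Gibbard, Manipulation of voting schemes: a general result, *Econometrica* 41 (1973).

[6] A. Gibbard, Manipulation of schemes that mix voting with chance, *Econometrica* 45 (1977).

[7] A. Gibbard, Straightforwardness of game forms with lotteries as outcomes, *Econometrica* 46 (1978).

[8] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[9] E. Ianovski and M. C. Wilson, Manipulability of consular election rules, arXiv:1611.07102.

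[10] A. Kleiner and B. Moldovanu, Content-based agendas and qualified majorities in sequential voting, *American Economic Review* 107 (2017).

[11] S. Leung, E. Lui, and R. Pass, Stronger impossibility results for strategy-proof voting with i.i.d. beliefs, arXiv:1504.02514.

[12] S. Li, Designing simple mechanisms, arXiv:2403.18694.

[13] R. McKelvey and R. Niemi, A multistage game representation of sophisticated voting for binary procedures, *Journal of Economic Theory* 18 (1978).

[14] A. McLennan, Manipulation in elections with uncertain preferences, *Journal of Mathematical Economics* 47 (2011).

[15] P. Ordeshook and T. Palfrey, Agendas, strategic voting, and signaling with incomplete information, *American Journal of Political Science* 32 (1988).

[16] D. Pearce, Rationalizable strategic behavior and the problem of perfection, *Econometrica* 52 (1984).

[17] M. Satterthwaite, Strategy-proofness and Arrow's conditions, *Journal of Economic Theory* 10 (1975).
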